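# Constant Scaling in Robust Control: Universality of the Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback $H_\infty$ control with constant diagonal scaling is usually viewed as a special case of the Bilinear Matrix Inequality (BMI) feasibility problem. We prove a converse. For every strict BMI in $m$ positive variables there is a matrix $M$ such that the solutions of the BMI are exactly the feasible scalings for robust stabilization of $2M/(s-1)$ under additive uncertainty with $m+1$ matrix blocks. For rational data, $M$ is computed in polynomial time. For additive uncertainty and strictly proper plants without imaginary poles, the sets of feasible scalings are precisely the subsets of the positive orthant defined by finitely many strict polynomial inequalities.

When the number of blocks is unrestricted, it follows that the feasibility problem is complete for the existential theory of the reals, and that the set of robust controllers can have the homotopy type of any finite simplicial complex. For the plants $2M/(s-1)$, both conclusions also hold with dynamic scalings. A construction with auxiliary constant scalings extends the completeness result to scalar blocks.

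## 1 Introduction

Let a generalized plant

$$G(s)=\left[\begin{array}{c|cc}A&B_1&B_2\\ \hline C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{array}\right]$$

have disturbance $w$ and controlled output $z$ of the same dimension $q=r_1+\dots+r_k$, where $k\ge2$. The scalings associated with this block structure are

$$\Sigma=\mathrm{diag}(\sigma_1I_{r_1},\dots,\sigma_kI_{r_k}),\qquad \sigma_i>0. \tag{1}$$

With the performance level normalized to one, we study the following feasibility problem (FP):

*Decide whether some scaling (1) and some proper, internally stabilizing controller $K$, of any order, satisfy*

$$\|\Sigma^{-1/2}F_l(G,K)\Sigma^{1/2}\|_\infty<1. \tag{2}$$

Only the ratios of the $\sigma_i$ matter. We put $m=k-1$ and $\sigma=(x_1,\dots,x_m,1)$, and denote by $\mathcal S$ the set of *feasible scalings*, i.e. of those $x$ for which a controller satisfying (2) exists.

For state feedback and full information, FP is convex [16]. For output feedback, $\mathcal S$ need not even be connected, and global methods have been developed by Yamada and Hara [23] and by Tuan, Apkarian, Hosoe and Tuy [21]. The latter paper treats FP side by side with the BMI feasibility problem (BFP), which asks for a solution of

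$$F(x):=F_{00}+\sum_{i=1}^m x_iF_{i0}+\sum_{1\le i\le j\le m}x_ix_jF_{ij}<0, \tag{3}$$

with arbitrary symmetric $p\times p$ coefficients. FP looks much more special than BFP, since its matrix inequalities must come from a plant. This raises a question which we have not found in the literature: *does the origin of FP in control restrict the shape of $\mathcal S$ at all, compared with the solution set of (3)?*

The familiar reductions go from control problems to BMIs [17], and the hardness results known to us do not cover FP. BFP is NP-hard [20]. So is the feasibility of arbitrary linear matrix inequalities (LMIs) coupled by a matrix inversion [8], and linear equations together with relations $xy=1$ are complete for the existential theory of the reals [1]. In these results the constraints need not come from a plant. The hardness of computing $\mu$ [5] does not apply, because (2) is convex in $\Sigma$ for a fixed controller. The recent hardness proofs for static output feedback [2, 12] restrict the controller order, which is free in FP.

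We answer the question using a very simple family of plants,

$$G=\begin{bmatrix}0&I\\ I&P_M\end{bmatrix},\qquad P_M(s)=\frac{2M}{s-1}, \tag{4}$$

where $M\ne0$ is a constant $q\times q$ matrix. Our main result (Proposition 1) is that the set of positive solutions of any BMI (3) *equals* the set $\mathcal S$ of a plant (4), for suitable block sizes. No auxiliary scaling, change of variables or approximation is involved. The construction starts from a d.c. (difference of convex) decomposition of $F$ and builds it into the two Gramians of the plant.

Section 2 computes the optimal performance for a fixed scaling. Section 3 proves the main result, characterizes the sets $\mathcal S$ for additive uncertainty, and treats scalar blocks. Sections 4 and 5 give the consequences for complexity and for the topology of the set of robust controllers. Two standard lemmas are proved in the Appendix.

Throughout, a prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $R^m_{++}$ is the open positive orthant. Matrix inequalities refer to definiteness, and a symmetric matrix $X$ is identified with the form $X[\zeta]=\zeta'X\zeta$. The space of proper stable real rational matrices is $RH_\infty$. A set is *basic open* if it has the form $\{x\in R^m_{++}\mid g_1(x)>0,\dots,g_t(x)>0\}$ with real polynomials $g_j$.

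## 2 Robust Stabilization under Additive Uncertainty

### 2.1 Constant scalings

Let $P$ be a strictly proper real rational $q\times q$ matrix without poles on the imaginary axis. The *additive problem* for $P$ is FP for a minimal realization of (4), with $P$ in place of $P_M$. The closed loop is $T=K(I-PK)^{-1}$, and $K=T(I+PT)^{-1}$ is recovered from it. By the usual test for internal stability, the stabilizing controllers correspond bijectively to the affine space

$$\mathcal T=\{T\in RH_\infty\mid PT,\ TP,\ P+PTP\in RH_\infty\}. \tag{5}$$

We use the following theorem of Glover.

**Lemma 1** *[10]. Let $(A,B,C)$ be a minimal realization, of order $n\ge1$, of the antistable part of $P$. Let $AX+XA'=BB'$ and $A'Y+YA=C'C$. Then*

$$\inf_{T\in\mathcal T}\|T\|_\infty=\lambda_{\min}[XY]^{-1/2}.$$

Let $\gamma(\sigma)$ be the infimum over $K$ of the norm in (2). Partition the columns of $B$ and the rows of $C$ into blocks $B^{(i)}$, $C^{(i)}$ according to (1), and let $X_i,Y_i\ge0$ solve the Lyapunov equations of Lemma 1 for these blocks. Scaling the closed loop amounts to replacing $P$ by $\Sigma^{-1/2}P\Sigma^{1/2}$ and $K$ by $\Sigma^{-1/2}K\Sigma^{1/2}$. Hence

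$$\gamma(\sigma)^{-2}=\lambda_{\min}[X(\sigma)Y(\sigma)],\qquad X(\sigma)=\sum_{i=1}^k\sigma_iX_i,\quad Y(\sigma)=\sum_{i=1}^k\sigma_i^{-1}Y_i. \tag{6}$$

In particular,

$$x\in\mathcal S\iff X(\sigma)>Y(\sigma)^{-1}\iff\begin{bmatrix}X(\sigma)&I\\ I&Y(\sigma)\end{bmatrix}>0. \tag{7}$$

For the plants (4), the coefficients in (6) can be prescribed.

**Lemma 2** *Let $X_i,Y_i$, $i=1,\dots,k$, be positive semidefinite $n\times n$ matrices with $\sum X_i>0$ and $\sum Y_i>0$. There are block sizes $r_i$ and a matrix $M$ of rank $n$ such that (6) and (7) hold for $P_M$. For rational data, a rational $M$ can be computed in polynomial time.*

*Proof* Factor $X_i=B^{(i)}B^{(i)\prime}$ and $Y_i=C^{(i)\prime}C^{(i)}$, using Lemma 5 of the Appendix in the rational case. After adding zero columns or rows, $B^{(i)}$ is $n\times r_i$ and $C^{(i)}$ is $r_i\times n$. The assembled matrices $B$ and $C$ have rank $n$. Put $M=CB$. Then $(I,\sqrt2B,\sqrt2C)$ is a minimal realization of $P_M$, and its block Lyapunov equations have the solutions $X_i,Y_i$. □

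### 2.2 Dynamic scalings

The $D$–$K$ iteration works with the larger class of *dynamic scalings*

$$D(s)=\mathrm{diag}(d_1(s)I_{r_1},\dots,d_m(s)I_{r_m},I_{r_k}),\qquad d_i,\ 1/d_i\in RH_\infty,$$

and replaces (2) by $\|D^{-1}TD\|_\infty<1$. For the plants (4), this does not improve the optimal value.

**Lemma 3** *For the plant $P_M$ and every dynamic scaling $D$,*

$$\inf_{T\in\mathcal T}\|D^{-1}TD\|_\infty=\gamma(d_1(1)^2,\dots,d_m(1)^2,1).$$

*Proof* Since $D^{\pm1}\in RH_\infty$, the controller $K$ stabilizes $P_M$ if and only if $D^{-1}KD$ stabilizes $D^{-1}P_MD$. The new closed loop is $D^{-1}TD$. If $M=CB$ is a rank factorization, the antistable part of the new plant is $2D(1)^{-1}CBD(1)/(s-1)$. Its Gramians are $BD(1)^2B'$ and $C'D(1)^{-2}C$. Now apply Lemma 1 and compare with (6). □

**Remark 1.** If $M$ is invertible, then so are $B$ and $C$, and (7) becomes the LMI $M\Sigma M'>\Sigma$. The nonconvexity of FP for the plants (4) is therefore due entirely to the rank deficiency of $M$.

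## 3 BFP as a Scaling Problem

### 3.1 Exact realization of a BMI

**Proposition 1** *For every BMI (3) there are a block structure with $k=m+1$ blocks and a matrix $M$ such that the plant (4) satisfies*

$$\mathcal S=\{x\in R^m_{++}\mid F(x)<0\}.$$

*Over the reals, the plant can be chosen of order $k(k+1)p$. If $F$ has rational coefficients, such a block structure and a rational $M$ can be computed in polynomial time.*

*Proof* We construct matrices $X_i,Y_i$ for Lemma 2.

*Step 1: a d.c. decomposition.* With $\sigma=(x,1)$, write

$$F(x)=\sum_{i,j=1}^k\sigma_i\sigma_jH_{ij},$$

where $H=[H_{ij}]$ is symmetric of size $kp$. After multiplying $F$ by a positive number, we may assume $H\le\frac12I$. Put

$$e=(1,\dots,1,2)'\in R^k,\qquad \ell=e'\sigma=\sigma_k+\sum_{i=1}^k\sigma_i.$$

The matrix $\frac12(I_k+ee')\otimes I_p-H$ is positive semidefinite. Factor it as $L'L$, where $L=[L_1\ \cdots\ L_k]$ has blocks of size $d\times p$. With $L(\sigma)=\sum\sigma_iL_i$ we obtain

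$$F(x)=\tfrac12(|\sigma|^2+\ell^2)I-L(\sigma)'L(\sigma). \tag{8}$$

*Step 2: the Gramians.* The state space consists of the vectors

$$\zeta=(v_1,\dots,v_k,\xi_1,\dots,\xi_k),\qquad v_i\in R^d,\quad \xi_i\in R^p.$$

Define

$$Q[\zeta]=\sum_{j=1}^k|v_j-L_j\xi_k|^2+\sum_{j<k}|\xi_j-\xi_k|^2-\tfrac12|\xi_k|^2$$

and

$$\begin{aligned}
X_i[\zeta]&=|v_i|^2+|\xi_i|^2+e_iQ[\zeta], && i\le k,\\
Y_i[\zeta]&=|v_i|^2+|\xi_i|^2, && i<k,\\
Y_k[\zeta]&=|v_k|^2+|\xi_k|^2+|v_1+\dots+v_k|^2.
\end{aligned} \tag{9}$$

Clearly $Y_i\ge0$ and $\sum Y_i\ge I$. Although $Q$ is indefinite, for $i<k$ we have

$$X_i[\zeta]\ge|\xi_i|^2+|\xi_i-\xi_k|^2-\tfrac12|\xi_k|^2=\tfrac12|2\xi_i-\xi_k|^2\ge0, \tag{10}$$

while

$$X_k[\zeta]=|v_k|^2+2\sum_{j=1}^k|v_j-L_j\xi_k|^2+2\sum_{j<k}|\xi_j-\xi_k|^2\ge0. \tag{11}$$

Suppose that all $X_i[\zeta]$ vanish. By (11), $\xi_j=\xi_k$ and $v_j=L_j\xi_k$ for all $j$. Then (10) gives $\xi_k=0$, so $\zeta=0$. Thus $\sum X_i>0$, and Lemma 2 supplies a matrix $M$.

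*Step 3: the coupling condition.* On the variables $v$, the matrix $Y(\sigma)$ is

$$\big(\mathrm{diag}(\sigma)^{-1}+\sigma_k^{-1}\mathbf 1\mathbf 1'\big)\otimes I_d,$$

where $\mathbf 1$ is the vector of ones. By the Sherman–Morrison formula, its inverse is $(\mathrm{diag}(\sigma)-\sigma\sigma'/\ell)\otimes I_d$. Therefore

$$Y(\sigma)^{-1}[\zeta]=\sum_i\sigma_i(|v_i|^2+|\xi_i|^2)-\frac1\ell\Big|\sum_i\sigma_iv_i\Big|^2.$$

The first sum cancels against the same sum in $X(\sigma)$, which leaves

$$\ell\,\big(X(\sigma)-Y(\sigma)^{-1}\big)[\zeta]=\ell^2Q[\zeta]+\Big|\sum_i\sigma_iv_i\Big|^2. \tag{12}$$

Make the invertible substitution $\xi=\xi_k$, $w_j=v_j-L_j\xi$ for $j\le k$, and $\eta_j=\xi_j-\xi$ for $j<k$. The right side of (12) becomes

$$\ell^2\big(|w|^2+|\eta|^2-\tfrac12|\xi|^2\big)+\Big|L(\sigma)\xi+\sum_j\sigma_jw_j\Big|^2.$$

Its restriction to $\xi=0$ is positive definite. For fixed $\xi$, its minimum is attained at $\eta=0$ and $w_j=-\sigma_jL(\sigma)\xi/(\ell^2+|\sigma|^2)$. By (8), this minimum is

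$$\frac{\ell^2}{\ell^2+|\sigma|^2}|L(\sigma)\xi|^2-\frac{\ell^2}2|\xi|^2=-\frac{\ell^2}{\ell^2+|\sigma|^2}\,\xi'F(x)\xi.$$

Hence $X(\sigma)>Y(\sigma)^{-1}$ if and only if $F(x)<0$, and (7) identifies $\mathcal S$.

The order of the plant is $k(d+p)$, and over the reals we may take $d=kp$. For rational data, Lemma 5 provides a rational $L$ in polynomial time. The matrices (9) are then rational of polynomial size, and Lemma 2 finishes the construction. □

**Remark 2.** In [21] the variables of BFP range over a box $[a,b]$. A translation makes $a>0$, and BFP then has the same solutions as FP with the scalings restricted to that box. The two problems can thus be searched over the same space. Producing a d.c. decomposition such as (8) by adding a large quadratic form is standard (see [22]). The point of (9) is that the concave term of (8) arises from inverting $Y(\sigma)$, and the convex term from eliminating the state variables $v$.

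### 3.2 Characterization of the feasible sets

Polynomial inequalities are usually made quadratic by introducing new variables. The next lemma avoids this by enlarging the matrix instead.

**Lemma 4** *For every real polynomial $g$ on $R^m$ there is a BMI (3), in the same variables, such that $F(x)<0$ if and only if $g(x)>0$.*

*Proof* Let $\delta\ge\max(1,\deg g)$. The unit vector

$$u=(u_0,u_1,\dots,u_m)'=\frac1{1+|x|^2}\begin{bmatrix}1-|x|^2\\ 2x\end{bmatrix}$$

is the unique solution of

$$N(x)u=c(x),\qquad N(x)=\begin{bmatrix}1&x'\\ -x&I\end{bmatrix},\quad c(x)=\begin{bmatrix}1\\ x\end{bmatrix}.$$

Put $z_0=1$ and $z_j=u\otimes z_{j-1}$, and stack $z_0,\dots,z_\delta$ into a vector $z$. Then $|z|^2=\delta+1$ for every $x$. The equations

$$z_0=1,\qquad (N(x)\otimes I)z_j-(c(x)\otimes I)z_{j-1}=0,\quad j=1,\dots,\delta,$$

have the form $\Lambda(x)z=b$ with $b$ constant. The matrix $\Lambda(x)$ is affine in $x$. It is invertible because it is block triangular and $\det N(x)=1+|x|^2$.

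We have $x_i/(1+|x|^2)=u_i/2$ and $1/(1+|x|^2)=(1+u_0)/2$. So $g(x)/(1+|x|^2)^\delta$ is a polynomial of degree at most $\delta$ in $u$, hence a linear function of $z$. Since $z_0=1$, it equals $z'\Gamma z$ for a constant symmetric $\Gamma$. After multiplying $g$ by a positive number, $V:=I-\Gamma$ is positive definite. Then

$$g(x)>0\iff z'Vz<\delta+1\iff b'\big(\Lambda(x)V^{-1}\Lambda(x)'\big)^{-1}b<\delta+1.$$

By Schur complements, the last inequality is equivalent to

$$bb'-(\delta+1)\Lambda(x)V^{-1}\Lambda(x)'<0,$$

which is of the form (3). □

**Proposition 2** *For a set $S\subset R^m_{++}$, the following are equivalent:*

*(i) $S$ is basic open;*

*(ii) $S$ is the set of positive solutions of a BMI (3);*

*(iii) $S$ is the set of feasible scalings of a plant (4), for some structure with $m+1$ blocks;*

*(iv) $S$ is the set of feasible scalings of the additive problem for a strictly proper plant without imaginary poles, for some structure with $m+1$ blocks.*

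*Proof* For (i)$\Rightarrow$(ii), apply Lemma 4 to each polynomial and form the block diagonal BMI. Proposition 1 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial.

Assume (iv). If the plant is stable, then $K=0$ shows that $S=R^m_{++}$. Otherwise $S$ is described by the positivity of the leading principal minors of the block matrix in (7). Multiplied by a power of $x_1\cdots x_m$, these minors become polynomials, which proves (i). □

### 3.3 Scalar blocks

The blocks in Proposition 1 are large. They can be split into scalar blocks, at the price of auxiliary scalings and of leaving the family (4).

**Proposition 3** *For every BMI (3) there is a generalized plant with scalar blocks whose set of feasible scalings is mapped onto $\{x\in R^m_{++}\mid F(x)<0\}$ by a coordinate projection. This projection is a homotopy equivalence. For rational data, the plant can be computed in polynomial time.*

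*Proof* Take the factors $B^{(i)},C^{(i)}$ of the matrices (9), and pad them with zeros as follows. In block $i$, place first the *output channels*, which carry the rows of $C^{(i)}$ and zero columns of $B$. Next place one *middle channel*, with a zero row and a zero column. Place last the *input channels*, which carry the columns of $B^{(i)}$ and zero rows of $C$. Let $P=2CB/(s-1)$, and let $J$ be block diagonal, with ones on the superdiagonal of each block and zeros elsewhere. Consider the generalized plant

$$y=Pz+w,\qquad z=Jy+\frac1{s+1}\,u. \tag{13}$$

The filter in (13) is stable and has no finite zeros. So $u=K_1y$ stabilizes (13) exactly when $K=J+K_1/(s+1)$ stabilizes $P$. Every proper $K$ with $K(\infty)=J$ has this form. The closed loops of (13) are therefore the $T\in\mathcal T$ with $T(\infty)=J$.

Give each channel its own scaling, $\Theta=\mathrm{diag}(\tau_1,\dots,\tau_q)$. We claim that $\Theta$ is feasible for (13) if and only if

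$$\|\Theta^{-1/2}J\Theta^{1/2}\|<1,\qquad\begin{bmatrix}B\Theta B'&I\\ I&C'\Theta^{-1}C\end{bmatrix}>0. \tag{14}$$

Necessity follows from evaluation at infinity and from (7). Conversely, assume (14). By (7), some $T\in\mathcal T$ has scaled norm less than one. For an integer $\nu\ge2$ put

$$f(s)=\Big(\frac{s-1}{s+1}\Big)^2\,\frac1\nu\sum_{j=1}^\nu\frac s{s+\nu^{2j}},\qquad \tilde T=(1-f)T+fJ.$$

Since $f$ has a double zero at $s=1$, (5) gives $\tilde T\in\mathcal T$. Also $\tilde T(\infty)=J$.

On the imaginary axis, the $j$-th term of the sum has modulus at most one. It is within $1/\nu$ of $0$ or of $1$ unless $\nu^{2j-1}<|s|<\nu^{2j+1}$, which holds for at most one $j$. The average is thus within $2/\nu$ of $[0,1]$. The squared factor changes the $j$-th term by

$$\frac{4|s|^2}{|s+1|^2\,|s+\nu^{2j}|}\le\frac4\nu.$$

Hence $|f|+|1-f|\le1+12/\nu$ on the axis. For large $\nu$, the scaled norm of $\tilde T$ is therefore less than one, and the claim is proved.

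The first condition in (14) says that the $\tau$'s decrease strictly within each block. Let $\sigma_i$ be the scaling of the middle channel of block $i$, and normalize by $\sigma_k=1$. Then

$$B\Theta B'\le X(\sigma),\qquad C'\Theta^{-1}C\le Y(\sigma),$$

so (14) implies (7), that is, $F(x)<0$. Conversely, if $F(x)<0$, any decreasing $\tau$'s close enough to the $\sigma_i$ satisfy (14).

Finally, for fixed $\sigma$, the conditions (14) are convex in the input scalings and the reciprocals of the output scalings. By Lemma 6, the projection onto the middle scalings is a homotopy equivalence. □

## 4 Computational Complexity

In this section the data are rational and the number of blocks is part of the input. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of real polynomial equations and inequalities. It contains NP.

We use the theorem of Mnëv [14] and Shor [19] (see also [13]) that the following problem is $\exists\mathbb R$-complete. Given signs $\chi_{ijl}\in\{-1,1\}$ for $1\le i<j<l\le t$, decide whether there are points $a_1,\dots,a_t\in R^2$ with

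$$\chi_{ijl}\det[a_j-a_i,\ a_l-a_i]>0\quad\text{for all } i<j<l. \tag{15}$$

**Proposition 4** *FP is $\exists\mathbb R$-complete. It remains so in each of the following cases:*

*(i) for plants (4), even under the promise that $\mathcal S\subset(1,2)^m$;*

*(ii) for plants (4) with dynamic scalings;*

*(iii) for generalized plants with scalar blocks and constant scalings.*

*Proof* By [21, Lemma 2] (see also [3]), FP is equivalent to three LMIs in $(Z_1,Z_2,x,y)$ together with $x_iy_i=1$, $x_i>0$. Their coefficients are computed from the plant by rational linear algebra. A condition $Z\ge0$ can be written $Z=UU'$, and $Z>0$ can be written $Z=UU'+\varepsilon I$ with $\varepsilon>0$. Hence FP belongs to $\exists\mathbb R$.

The system (15) is invariant under translations and positive dilations. We may therefore add the constraints that all $2t$ coordinates lie in $(1,2)$. The result is a diagonal BMI (3), and Proposition 1 gives (i). By Lemma 3, allowing dynamic scalings does not change the answer for any plant (4), which gives (ii). Proposition 3 gives (iii). □

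In particular, FP is NP-hard, and it does not belong to NP unless $\mathrm{NP}=\exists\mathbb R$. NP-hardness persists when only a rough estimate of $\gamma_{\rm opt}=\inf_\sigma\gamma(\sigma)$ is required.

**Proposition 5** *For every fixed integer $\rho\ge2$, it is NP-hard to distinguish $\gamma_{\rm opt}\le1$ from $\gamma_{\rm opt}\ge\rho$ for plants (4), with constant or with dynamic scalings.*

*Proof* Given a family of subsets $E\subset\{1,\dots,k\}$ with two or three elements, it is NP-complete to decide whether some two-colouring leaves no $E$ monochromatic [9, problem SP4]. Put $\alpha=81\rho^6$. By Lemma 2 with diagonal $X_i,Y_i$, we can construct in polynomial time a plant (4) for which $\gamma(\sigma)^{-2}$ is the least of the numbers

$$\alpha\,\frac{\sigma_i}{\sigma_j}\quad(i\ne j),\qquad \frac1\alpha\Big(\sum_{i\in E}\sigma_i\Big)\Big(\sum_{i\in E}\sigma_i^{-1}\Big)\quad(E\text{ in the family}).$$

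If a valid colouring exists, give its two colours the scalings $1$ and $\alpha$. All these numbers are then at least one, so $\gamma_{\rm opt}\le1$.

Conversely, suppose $\gamma(\sigma)<\rho$. Then $\sigma_{\max}/\sigma_{\min}<\alpha\rho^2$. In each $E$, the ratio of the largest to the smallest scaling exceeds $\alpha/(9\rho^2)=9\rho^4$. Colour $i$ according to whether $\sigma_i\ge\sqrt{\sigma_{\max}\sigma_{\min}}$. Within one colour, all ratios are below $\rho\sqrt\alpha=9\rho^4$, so no $E$ is monochromatic. Lemma 3 covers dynamic scalings. □

**Remark 3.** The global methods of [21, 23] assume a priori bounds on the scalings. Apply Proposition 1 to the inequalities $x_1>2$ and $x_{i+1}>x_i^2$, $i<m$. This gives a feasible plant of size polynomial in $m$ for which every feasible scaling has $x_m>2^{2^{m-1}}$. Bounds of polynomial bit length can therefore exclude all solutions of FP.

## 5 The Set of Robust Controllers

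For a plant (4), let $\mathcal R_c$ be the set of stabilizing controllers that satisfy (2) for some constant scaling. Let $\mathcal R_d$ be the corresponding set for dynamic scalings. We identify controllers with their closed loops in $\mathcal T$ and use the $H_\infty$ metric.

These sets have a meaning independent of scalings. The set $\mathcal R_c$ describes robust stability under time-varying block diagonal perturbations of norm at most one [18]. For $k\le3$, the set $\mathcal R_d$ describes robust stability under time-invariant ones [15].

**Proposition 6** *For every plant (4), both $\mathcal R_c$ and $\mathcal R_d$ are homotopy equivalent to $\mathcal S$.*

*Proof* Let $W\subset R^m_{++}\times\mathcal T$ be the open set of pairs satisfying (2). For fixed $x$, the condition is convex in $T$. For fixed $T$, it reads

$$T(\jmath\omega)\Sigma T(\jmath\omega)^*<\Sigma\quad\text{for all }\omega\in[0,\infty], \tag{16}$$

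which is convex in $x$. By Lemma 6, $W$ is homotopy equivalent to both of its projections, $\mathcal S$ and $\mathcal R_c$.

For $\mathcal R_d$, let $x$ in (16) range over the continuous functions $[0,\infty]\to R^m_{++}$, with the uniform metric. Lemma 6 applies as before, so it suffices to identify the two projections.

The weights $x_i(\omega)=|d_i(\jmath\omega)|^2$ of dynamic scalings are dense. Indeed, one can approximate $x_i$ by a positive polynomial in $1/(1+\omega^2)$ and take a spectral factor. Hence the projection on $\mathcal T$ is $\mathcal R_d$.

For a weight $x(\cdot)$, define $\hat x\in R^m_{++}$ by

$$\log\hat x_i=\frac2\pi\int_0^\infty\frac{\log x_i(\omega)}{1+\omega^2}\,d\omega.$$

For the weight of a dynamic scaling, Poisson's formula gives $\hat x_i=d_i(1)^2$. By Lemma 3, the infimum over $T$ of the weighted norm is then $\gamma(\hat x,1)$. This equality extends to all weights by continuity, since a uniform change of at most $\varepsilon$ in each $\log x_i$ changes every weighted norm by a factor of at most $\exp(\varepsilon)$.

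The other projection is therefore $\{x(\cdot)\mid\hat x\in\mathcal S\}$. The homotopy $x_i(\omega)^{1-t}\hat x_i^{\,t}$, $0\le t\le1$, preserves $\hat x$ and retracts this set onto $\mathcal S$. □

**Proposition 7** *(i) For every finite simplicial complex there are a plant (4) and a block structure for which $\mathcal R_c$ and $\mathcal R_d$ are homotopy equivalent to that complex.*

*(ii) For two blocks and a plant (4) of order $n$, each of $\mathcal S$, $\mathcal R_c$, $\mathcal R_d$ has at most $n+1$ connected components, all contractible. This bound is attained for every $n$.*

*Proof* (i) A complex on the vertices $1,\dots,m$ is realized as the zero set in $R^m$ of

$$g(u)=\max\Big\{\Big|\sum_iu_i-1\Big|,\ \ -u_i\ (i\le m),\ \ \Big|\prod_{i\in E}u_i\Big|\ (E\text{ not a face})\Big\}.$$

This function is nonnegative, continuous, proper and semialgebraic. For such a function, $\{g<\varepsilon\}$ is homotopy equivalent to $\{g=0\}$ for all small $\varepsilon>0$. This is a standard consequence of semialgebraic triviality (see [7] and [4, Chapter 9]). For $\varepsilon<1$, the translate $\mathbf 1+\{g<\varepsilon\}$ is a basic open subset of $R^m_{++}$. Apply Propositions 2 and 6.

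(ii) By Proposition 6 it suffices to treat $\mathcal S$, which is a union of open intervals. Assume it is nonempty. Multiplying the determinant of the block matrix in (7) by $x^n$ gives a polynomial of degree at most $2n$. This polynomial is positive on $\mathcal S$ and vanishes at every finite positive endpoint of a component. Between two consecutive components it has at least two roots, counted with multiplicity. So there are at most $n+1$ components.

For equality, use Lemma 2 with diagonal matrices to obtain

$$\gamma(x,1)^{-2}=\min_{1\le j\le n}\ \tfrac29\,(1+8^{-j}x)(1+8^j/x).$$

The infeasible scalings then form the $n$ disjoint intervals $[8^j/2,\ 2\cdot8^j]$. □

**Example.** Take $k$ scalar blocks and $M=c\,\mathbf 1\mathbf 1'$ with $0<c<1/k$. The plant has order one, and (7) reads

$$c^2\Big(\sum_i\sigma_i\Big)\Big(\sum_i\sigma_i^{-1}\Big)>1.$$

In the coordinates $\log x_i$, the left side is convex and coercive, with minimum $c^2k^2<1$. The infeasible set is thus a compact convex body, and $\mathcal R_c$ and $\mathcal R_d$ are homotopy equivalent to the sphere of dimension $k-2$. With two blocks the robust controllers form two components, and with three blocks they contain a noncontractible loop.

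**Remark 4.** Without scalings, the closed loops that satisfy an $H_\infty$ bound form a convex set. Hu and Zheng [11] showed that the corresponding full-order state space controllers form at most two components. Topological obstructions to convex reformulations of control problems are studied in [24]. The topology in Proposition 7 belongs to the transfer functions themselves and involves no bound on the controller order.

## 6 Conclusion

Every strict BMI in positive variables is a constant scaling problem with the same variables and the same solutions, for a plant consisting of a matrix gain and one unstable lag. This determines the possible sets of feasible scalings under additive uncertainty, for strictly proper plants without imaginary poles. It also settles the complexity of FP when the number of blocks is unrestricted. We have not characterized the feasible sets of arbitrary generalized plants, and we do not know whether the auxiliary scalings of Proposition 3 can be avoided.

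APPENDIX

**Lemma 5** *A rational positive semidefinite matrix can be factored in polynomial time as $L'L$, with $L$ rational and possibly rectangular.*

*Proof* Symmetric Gaussian elimination writes the matrix as $\sum_j(a_j/b_j)u_ju_j'$, with rational vectors $u_j$ and positive integers $a_j,b_j$ of polynomial bit length. Write $a_j/b_j=a_jb_j/b_j^2$ and expand $a_jb_j$ in binary. Each power of two is a square or a sum of two equal squares. Thus each coefficient is a sum of polynomially many rational squares, and these give the rows of $L$. □

The next lemma is a standard partition of unity argument. Applying it to both projections of a relation, as in Proposition 6, follows an idea of Dowker [6].

**Lemma 6** *Let $U$ be a metric space, $V$ a convex subset of a normed space, and $W\subset U\times V$ an open set whose sections $W_u=\{v\mid(u,v)\in W\}$ are convex. Then the projection of $W$ onto its image $U_0\subset U$ is a homotopy equivalence.*

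*Proof* The open sets $\{u\mid(u,v)\in W\}$, $v\in V$, cover $U_0$. Let $\{\varphi_v\}$ be a locally finite partition of unity subordinate to this cover. Then $h(u)=\sum_v\varphi_v(u)v$ is continuous, and $h(u)\in W_u$ by convexity. The homotopy $(u,(1-t)v+t\,h(u))$ retracts $W$ onto the graph of $h$, which projects homeomorphically onto $U_0$. □

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, *Journal of the ACM* 69(2022), Article 4.

[2] A.A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

[3] P. Apkarian, P. Gahinet, A convex characterization of gain-scheduled $H_\infty$ controllers, *IEEE Trans. Automatic Control* 40(1995), 853-864.

[4] J. Bochnak, M. Coste, M.-F. Roy, *Real algebraic geometry*, Springer, 1998.

[5] R.D. Braatz, P.M. Young, J.C. Doyle, M. Morari, Computational complexity of $\mu$ calculation, *IEEE Trans. Automatic Control* 39(1994), 1000-1002.

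[6] C.H. Dowker, Homology groups of relations, *Annals of Mathematics* 56(1952), 84-95.

[7] A.H. Durfee, Neighborhoods of algebraic sets, *Trans. Amer. Math. Soc.* 276(1983), 517-530.

[8] M. Fu, Z.-Q. Luo, Computational complexity of a problem arising in fixed order output feedback design, *Systems & Control Letters* 30(1997), 209-215.

[9] M.R. Garey, D.S. Johnson, *Computers and intractability*, Freeman, 1979.

[10] K. Glover, Robust stabilization of linear multivariable systems: relations to approximation, *International J. of Control* 43(1986), 741-766.

[11] B. Hu, Y. Zheng, Connectivity of the feasible and sublevel sets of dynamic output feedback control with robustness constraints, *IEEE Control Systems Letters* 7(2023), 442-447.

[12] J. Löfberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886, 2026.

[13] J. Matoušek, Intersection graphs of segments and $\exists\mathbb R$, arXiv:1406.2636, 2014.

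[14] N.E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Mathematics* 1346, Springer, 1988, 527-543.

[15] A. Packard, J. Doyle, The complex structured singular value, *Automatica* 29(1993), 71-109.

[16] A. Packard, K. Zhou, P. Pandey, J. Leonhardson, G. Balas, Optimal, constant I/O similarity scaling for full-information and state-feedback control problems, *Systems & Control Letters* 19(1992), 271-280.

[17] M.G. Safonov, K.C. Goh, J.H. Ly, Control system synthesis via bilinear matrix inequalities, *Proc. of the American Control Conference*, 1994, 45-49.

[18] J.S. Shamma, Robust stability with time-varying structured uncertainty, *IEEE Trans. Automatic Control* 39(1994), 714-724.

[19] P.W. Shor, Stretchability of pseudolines is NP-hard, in *Applied geometry and discrete mathematics*, American Mathematical Society, 1991, 531-554.

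[20] O. Toker, H. Özbay, On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback, *Proc. of the American Control Conference*, 1995, 2525-2526.

[21] H.D. Tuan, P. Apkarian, S. Hosoe, H. Tuy, D.C. optimization approach to robust control: feasibility problems, *International J. of Control* 73(2000), 89-104.

[22] H. Tuy, *Convex analysis and global optimization*, Kluwer Academic, 1998.

[23] Y. Yamada, S. Hara, Global optimization for $H_\infty$ control with constant diagonal scaling, *IEEE Trans. Automatic Control* 43(1998), 191-203.

[24] *When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification*, preprint, arXiv:2612.42821.
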